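# Recycling the Noise of a Diffusion Denoiser: Provably Ballistic Plug-and-Play Sampling on an Unknown Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion plug-and-play (DPnP) samples the posterior of an inverse problem by alternating a likelihood step with a denoising step at noise level $\eta$. Its bias vanishes as $\eta\to0$, but so does the length of its steps. Existing guarantees for accelerating such chains concern targets with a density. They exclude the case that motivates DPnP, in which the prior lives on a manifold known only through its smoothed scores.

We show that the differential equation behind the deterministic denoising sampler of DPnP can be continued through pure noise to a second posterior sample, and that this continuation gives the chain momentum along the manifold. For priors on a compact submanifold and smooth, possibly nonlinear, forward models, we prove that the spectral gap of DPnP is $(1+O(\Gamma\eta^2))\,\eta^2/C_{\mathsf P}$. Here $C_{\mathsf P}$ is the Poincaré constant of its target and $\Gamma$ is a curvature bound. Recycling the noise keeps the same stationary law and reduces the relaxation time to $O(C_{\mathsf P}\sqrt\Gamma/\eta)$. No convexity is assumed, and the ambient dimension does not appear. The order $1/\eta$ is optimal among alternating schemes on every instance, and the full bound is optimal on some. Score errors along the continued path are amplified by a factor that does not grow as $\eta\to0$.

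**Keywords:** score-based generative models, posterior sampling, manifold hypothesis, overrelaxation, hypocoercivity

## 1 Introduction

Image reconstruction asks for an unknown $x^\star\in\mathbb R^d$ given measurements
$$y=\mathcal A(x^\star)+\xi ,$$
where $\mathcal A$ is a forward model and $\xi$ is noise. With a prior $p^\star$ and log-likelihood $\mathcal L=\mathcal L(\cdot\,;y)$, the Bayesian answer is a sample from the law proportional to $p^\star e^{\mathcal L}$. A diffusion model describes $p^\star$ only through the scores of its Gaussian smoothings.

**Diffusion plug-and-play.** The DPnP method of Xu and Chi (2024) alternates a proximal consistency sampler (PCS), which uses the likelihood, with a denoising diffusion sampler (DDS), which uses the scores. One of their arguments for this design is geometric. If $p^\star$ lives on a manifold, then DDS returns points of that manifold, whereas a conditional mean need not. Their error bound depends on a spectral gap that is not quantified for such priors, and they motivate their annealing schedule by a convergence time of order $1/\eta$.

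We will see that on a manifold this time is of order $1/\eta^2$, because fresh noise at every step makes the chain a random walk. However, Xu and Chi also construct a deterministic sampler, DDS-DDIM, which can be run backwards to recover its noise. This suggests the following question.

> *If the denoising sampler reuses its noise instead of redrawing it, does the iterate gain momentum along a manifold that the algorithm is never shown?*

### 1.1 Our contribution

We prove that it does.

- *A denoising sampler that reflects.* In a suitable time variable, the DDS-DDIM equation is regular at pure noise and extends beyond it. The extension maps one sample of the denoising posterior to another, using only unconditional scores at positive noise levels (Lemma 1).

- *The speed of DPnP on a manifold.* We determine the spectral gap of DPnP, including its leading constant (Theorem 1).

- *Ballistic convergence.* With recycled noise, the relaxation time falls from order $C_{\mathsf P}/\eta^2$ to $O(C_{\mathsf P}\sqrt\Gamma/\eta)$ (Theorem 2). The algorithm computes no chart, tangent space or projection. The result holds even if the typical noise norm $\eta\sqrt d$ far exceeds the diameter of the manifold.

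- *Optimality and robustness.* No alternating scheme improves the order $1/\eta$, even if it knows the manifold (Theorem 3). The acceleration survives score and sampling errors (Theorem 4).

As in the analysis of DPnP, cost is measured in calls to the two subroutines.

### 1.2 Related works

**Split Gibbs and proximal samplers.** DPnP is a split Gibbs sampler (Vono et al., 2019). For constant $\mathcal L$ it is the proximal sampler (Lee et al., 2021). In that case the lower bound on the gap in Theorem 1 is essentially due to Chen et al. (2022), and Chen, Liu and Yang (2026) study the gap through maximal correlation. Our acceleration proof needs the matching upper bound, as an inequality between Dirichlet forms with relative error $O(\eta^2)$.

**Overrelaxation and acceleration.** Replacing a Gibbs update by a reflection goes back to Adler (1981) and Neal (1998). The closest work is that of Chen, Chewi, Lu and Zhang (2026). They accelerate the proximal sampler for smooth, strongly log-concave targets by combining a reflection, a conditional half-turn and occasional resampling. We borrow that architecture, as well as the idea of reducing the analysis of a half-turn to affine functions. Yuan et al. (2026) develop a related reflected chain. Both works assume a density on $\mathbb R^d$ and access to its potential. Nguyen and Nguyen (2026) add kinetic Langevin steps to split Gibbs sampling, with guarantees for strongly log-concave priors. Our prior is singular and non-convex, and its potential cannot be queried.

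**Hypocoercivity and lifts.** Our Lyapunov function is a discrete version of the modified norm of Dolbeault et al. (2015), in the spirit of Chen, Chewi, Lu and Zhang (2026). Accelerated rates in continuous time are known under a pointwise lower bound on curvature (Cao et al., 2023). They are also known on Riemannian manifolds whose geodesic flow is available (Eberle and Lörler, 2026). Our lower bounds adapt the arguments for lifted chains of Chen et al. (1999) and Eberle and Lörler (2024).

**Diffusion models.** The DDS-DDIM map is a heat-flow transport in the sense of Kim and Milman (2012). Jia et al. (2025) observed empirically that opposite initial noises produce negatively correlated images. Removing the ambient dimension through suprema of Gaussian processes is an idea from the analysis of unconditional sampling (Azangulov et al., 2024).

### 1.3 Paper organization and notation

Section 2 describes DPnP and our assumptions, Section 3 the algorithm, and Section 4 its guarantees. Section 5 lists open questions. All proofs are in the appendices.

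**Notation.** We write $p_t=p^\star*\mathcal N(0,tI_d)$ and $s_t=\nabla\log p_t$. The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random scalar, vector or matrix, with the Frobenius norm for matrices. Total variation is the largest difference in the probability of an event. The letters $c,C$ and the symbols $\lesssim,\asymp,O(\cdot)$ involve only universal constants.

## 2 Diffusion plug-and-play with a manifold prior

### 2.1 The Markov chain and its spectral gap

At a fixed noise level $\eta$, DPnP is the Gibbs sampler for
$$\Pi(\mathrm dx,\mathrm dz)\propto p^\star(\mathrm dx)\,\exp\Big(\mathcal L(z)-\frac{|x-z|^2}{2\eta^2}\Big)\mathrm dz .$$
The routine $\mathsf{PCS}(x)$ draws $z$ given $x$. The routine $\mathsf{DDS}(z,\eta)$ draws $x$ given $z$, which is denoising under white noise of standard deviation $\eta$. The $x$-marginal of $\Pi$ is
$$\pi_\eta\propto p^\star q_\eta,\qquad q_\eta=e^{\mathcal L}*\mathcal N(0,\eta^2I_d).$$

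On mean-zero functions in $L^2(\Pi)$, define
$$P=\mathbb E[\,\cdot\mid x],\qquad Q=\mathbb E[\,\cdot\mid z],\qquad S=(P-Q)^2,\qquad \mathcal E(f)=\langle f,Sf\rangle .$$
The operator $S$ commutes with $P$ and $Q$, and $0\preceq S\preceq I$. On functions of $x$, the DPnP kernel is $I-S$. Its *spectral gap* $\delta$ is the infimum of $\mathcal E(f)/\|f\|^2$ over mean-zero functions of $x$. Functions of $z$ give the same infimum, because $PQ$ and $QP$ have equal norms.

The *relaxation time* $t_{\mathrm{rel}}$ of a chain $(x_n,z_n)$ is the least $N$ such that $N$ iterations reduce the $\chi^2$-divergence to $\Pi$ by a factor of at least $4$ from every initial law.

### 2.2 Assumptions on the prior and the forward model

Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected submanifold without boundary, of dimension $k\ge1$. Write $\mathrm{II}$ for its second fundamental form and $H=\operatorname{tr}\mathrm{II}$ for its mean curvature vector. Write $\partial_e$ for the derivative along a tangent vector $e$.

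**Assumption 1.** The prior is $p^\star=e^{-V}\mathrm{vol}_{\mathcal M}$ with $V$ smooth, and $\mathcal M$ has reach at least $R$. There are $\Lambda\ge R^{-2}$ and $J\ge1$ such that
$$\sum_{i=1}^k|\mathrm{II}(e,e_i)|^2\le\Lambda,\qquad|\partial_eH|\le\Lambda,\qquad|\mathsf c'''|\le J/R^2$$
for all unit tangent vectors $e$, orthonormal tangent bases $(e_i)$ and unit-speed geodesics $\mathsf c$.

Every such manifold admits these constants. By the Codazzi equation, one may take $\Lambda=CkJ/R^2$.

**Assumption 2.** The log-likelihood is $C^2$, with $\|\nabla^2\mathcal L\|_{\rm op}\le\beta$ on $\mathbb R^d$. On $\mathcal M$,
$$\|\nabla^2_{\mathcal M}V\|_{\rm op}\le\beta,\qquad|\nabla_{\mathcal M}V|\le G,\qquad|\nabla\log q_\eta|\le G .$$

The last bound holds if $\mathcal L$ is $G$-Lipschitz, as in logistically dithered quantized sensing. For linear models with Gaussian noise, it holds if $|\nabla\mathcal L|\le G$ on $\mathcal M$.

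Let $C_{\mathsf P}$ be the Poincaré constant of $\pi_\eta$ on $\mathcal M$. It converges to that of the true posterior as $\eta\to0$. Let $m=\inf_{x\in\mathcal M}p^\star(B(x,R/50))$, and set
$$\Gamma=\Lambda+\frac GR+\beta,\qquad k_{\rm eff}=k\log(2J)+\log\frac1m+\log\Big(2+\frac{C_{\mathsf P}}{R^2}\Big).$$
Throughout, the noise level satisfies
$$\eta^2\le c_0\min\{1/\Gamma,\ R^2/k_{\rm eff}\}\tag{1}$$
for a sufficiently small universal $c_0>0$.

## 3 Posterior sampling via noise recycling

### 3.1 Key ingredient: continuing the denoiser through pure noise

Fix $z$, and put $\gamma=\eta\sqrt\Gamma$ and $\rho_0=\sqrt{1-\gamma}$.

*Step 1: changing the clock.* DDS-DDIM solves the probability flow ODE of an Ornstein–Uhlenbeck process $Z_\tau$ started from $x-z$, where $x\sim\Pi(\cdot\mid z)$. Substitute $\rho=\eta/\sqrt{\eta^2+e^{2\tau}-1}$ and $v_\rho=\rho e^\tau Z_\tau/\eta$. By the score formula of Xu and Chi (2024, Lemma 2), the ODE becomes
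$$\frac{\mathrm dv_\rho}{\mathrm d\rho}=\eta\,s_{\eta^2(1-\rho^2)}(z+\eta\rho v_\rho).\tag{2}$$
The sampler starts from $v_0\sim\mathcal N(0,I_d)$ and returns $z+\eta v_1$.

*Step 2: crossing zero.* Equation (2) makes sense on all of $(-1,1)$ and is invariant under $(\rho,v)\mapsto(-\rho,-v)$. A pass from $-1$ to $1$ therefore recovers the noise behind an image, negates it, and denoises again.

*Step 3: avoiding the endpoints.* For a manifold prior, the score blows up at $\rho=\pm1$. We enter at $-\rho_0$ by adding a little noise, and leave at $\rho_0$ by a short call to DDS. We also allow a Langevin term of strength $\sigma\in[0,\gamma]$, which is needed only for robustness.

**Algorithm 1: Reflecting denoising sampler $\mathsf{R\text{-}DDS}(x,z)$.**

1. Set $v_{-\rho_0}=\rho_0(z-x)/\eta+\sqrt\gamma\,w$, with $w\sim\mathcal N(0,I_d)$.
2. With $u_\rho=z+\eta\rho v_\rho$, solve on $[-\rho_0,\rho_0]$
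$$\mathrm dv_\rho=\big[(1+\sigma\rho)\,\eta\,s_{\eta^2(1-\rho^2)}(u_\rho)-\sigma v_\rho\big]\mathrm d\rho+\sqrt{2\sigma}\,\mathrm dB_\rho .\tag{3}$$
3. Output $\mathsf{DDS}(u_{\rho_0},\eta\sqrt\gamma)$.

**Lemma 1 (Correctness of R-DDS).** *If $x\sim\Pi(\cdot\mid z)$, then $v_\rho$ has the law of $\rho(x-z)/\eta+\sqrt{1-\rho^2}\,w$ for every $|\rho|\le\rho_0$, and the output has law $\Pi(\cdot\mid z)$.*

### 3.2 Our algorithm: reflected diffusion plug-and-play

On the likelihood side we use half a period of Hamiltonian motion. The routine $\mathsf{R\text{-}PCS}(x,z)$ solves
$$\ddot z_s=-(z_s-x)+\eta^2\nabla\mathcal L(z_s),\qquad z_0=z,\quad\dot z_0\sim\mathcal N(0,\eta^2I_d),\tag{4}$$
and returns the position at time $s=\pi$. It preserves $\Pi(\cdot\mid x)$, by conservation of energy and volume. For constant $\mathcal L$ it returns $2x-z$.

**Algorithm 2: Reflected diffusion plug-and-play (R-DPnP).** Start from $(x_0,z_0)$. For $n=0,\dots,N-1$:

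1. With probability $\gamma$, set $z_{n+1}=\mathsf{PCS}(x_n)$. Otherwise set $z_{n+1}=\mathsf{R\text{-}PCS}(x_n,z_n)$.
2. With probability $\gamma$, set $x_{n+1}=\mathsf{DDS}(z_{n+1},\eta)$. Otherwise set $x_{n+1}=\mathsf{R\text{-}DDS}(x_n,z_{n+1})$.

Output $x_N$.

Each half-step preserves $\Pi$. Informally, $x$ and $z$ take turns jumping over each other, and the tangential part of their difference acts as a velocity.

## 4 Theoretical analysis

All results assume Assumptions 1 and 2 and condition (1). The subroutines are exact until Section 4.3.

### 4.1 Convergence rates

**Theorem 1 (Spectral gap of DPnP).** *We have $\Gamma C_{\mathsf P}\ge1/2$ and*
$$\delta=\big(1+O(\Gamma\eta^2)\big)\frac{\eta^2}{C_{\mathsf P}} .$$

Our main result removes one power of $\eta$. Write $\chi^2_n=\chi^2(\mathrm{Law}(x_n,z_n)\,\|\,\Pi)$.

**Theorem 2 (Ballistic convergence of R-DPnP).** *For every $\sigma\in[0,\gamma]$ and every initial law,*
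$$\chi_N^2\le2\exp\Big(-\frac{c\,N\eta}{C_{\mathsf P}\sqrt\Gamma}\Big)\chi_0^2 .$$
*In particular, $t_{\rm rel}\lesssim C_{\mathsf P}\sqrt\Gamma/\eta$.*

**Dependence on dimension.** The bound has order $\sqrt{\Gamma C_{\mathsf P}}\,\delta^{-1/2}$. For example, take constant $\mathcal L$ and a uniform prior. The unit sphere $\mathbb S^k$ has $\Gamma=k$ and $C_{\mathsf P}=1/k$, and a product of $k$ unit circles has $\Gamma=C_{\mathsf P}=1$. In both cases $t_{\rm rel}\lesssim\delta^{-1/2}$, uniformly in $k$ and $d$.

**Initialization.** If $x_0\sim p^\star$ and $z_0=\mathsf{PCS}(x_0)$, then $\chi_0^2\le\max_{\mathcal M}q_\eta/\min_{\mathcal M}q_\eta$. The iteration bound is thus linear in the oscillation of $\log q_\eta$.

**Why pointwise curvature is not enough.** For the uniform law on the unit circle in $\mathbb R^2$,
$$\nabla^2\log p_{\eta^2}(0)=\big(\tfrac12\eta^{-4}-\eta^{-2}\big)I_2 .$$
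The smoothed prior is therefore far from log-concave. Even at typical noisy points, curvature changes the precision of the denoising posterior by a relative amount of order $\eta$, while our argument tolerates only order $\eta^2$. The proof uses the fact that this change is linear in the noise, so that it cancels on average.

### 4.2 Lower bounds

An *alternating scheme* is a randomized procedure that, in each iteration, changes $z$ with $x$ fixed and then $x$ with $z$ fixed. When started from $\Pi$, it must have law $\Pi$ after every half-step. It may use memory and full knowledge of $\mathcal M$, $V$ and $\mathcal L$.

**Theorem 3 (Optimality).**

*(i) On every instance, DPnP has $t_{\rm rel}\gtrsim C_{\mathsf P}/\eta^2$, and every alternating scheme has $t_{\rm rel}\gtrsim\sqrt{C_{\mathsf P}}/\eta$.*

*(ii) There are instances with $\Gamma C_{\mathsf P}$ arbitrarily large on which every alternating scheme has $t_{\rm rel}\gtrsim C_{\mathsf P}\sqrt\Gamma/\eta$, for all $\eta$ satisfying (1).*

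### 4.3 Non-asymptotic error analysis

Replace the score in (3) by a non-anticipating approximation $\hat s_\rho$ for which the equation is well posed. An example is a learned score frozen on a time grid. Suppose that, in every iteration of the exact chain,
$$\mathbb E\int_{-\rho_0}^{\rho_0}\big|\hat s_\rho-s_{\eta^2(1-\rho^2)}(u_\rho)\big|^2\mathrm d\rho\le\varepsilon_{\sf score}^2 .$$
For the other subroutines we use the black-box model of Xu and Chi. Uniformly over inputs, DDS has total variation error at most $\varepsilon_{\sf DDS}$, and PCS and R-PCS have error at most $\varepsilon_{\sf PCS}$.

**Theorem 4 (Robustness of R-DPnP).** *Let $\sigma=\gamma$, $\varepsilon_{\sf acc}\in(0,1/2]$ and $N=\lceil CC_{\mathsf P}\sqrt\Gamma\,\eta^{-1}\log(1/\varepsilon_{\sf acc})\rceil$. The output $\hat x_N$ of the inexact algorithm satisfies*
$$\mathsf{TV}(\mathrm{Law}(\hat x_N),\pi_\eta)\lesssim\varepsilon_{\sf acc}\sqrt{\chi_0^2}+\varepsilon_{\sf score}\sqrt{C_{\mathsf P}\log(1/\varepsilon_{\sf acc})}+N(\varepsilon_{\sf DDS}+\varepsilon_{\sf PCS}).$$

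Black-box errors thus accumulate over order $1/\eta$ iterations, against order $1/\eta^2$ in the corresponding bound for DPnP.

## 5 Discussion

A denoiser contains enough information to carry momentum along the support of its prior. Three questions remain open.

- *Network evaluations.* Theorem 4 treats discretization as part of the error. We have not bounded the total number of score evaluations or tested the method numerically.

- *Intrinsic rates.* The constant $\Gamma$ depends on the embedding. For small $\eta$, it may be possible to state the rate using only $C_{\mathsf P}$ and the weighted Ricci curvature.

- *Singular models.* Boundaries, intersecting manifolds and non-smooth likelihoods, such as unsmoothed Fourier magnitudes, are outside our assumptions.

## Appendix A. Proof of Lemma 1

From here through Appendix C.3, we rescale space so that $\eta=1$. This replaces $R,\Gamma,C_{\mathsf P}$ by $R/\eta,\ \eta^2\Gamma,\ C_{\mathsf P}/\eta^2$. Condition (1) becomes
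$$\Gamma=\gamma^2\le c_0,\qquad R^2\ge k_{\rm eff}/c_0 .$$

Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$, and let $t=1-\rho^2$. Take $x\sim\Pi(\cdot\mid z)$ and $v=\rho(x-z)+\sqrt t\,w$. By the identity $\varphi_1(h)\varphi_t(v-\rho h)=\varphi_1(v)\varphi_t(h-\rho v)$, the joint law of $(x,v)$ is
$$p^\star(\mathrm dx)\,\varphi_t(z+\rho v-x)\,\varphi_1(v)\,\mathrm dv\,/\,p_1(z).\tag{5}$$
Hence $v$ has density $\nu_\rho(v)=p_t(u)\varphi_1(v)/p_1(z)$, where $u=z+\rho v$. Given $(z,v)$, the point $x$ follows the denoising posterior for the observation $u$ at variance $t$.

The heat equation gives
$$\partial_\rho\nu_\rho=\big(v\cdot\nabla p_t(u)-\rho\,\Delta p_t(u)\big)\frac{\varphi_1(v)}{p_1(z)}=-\operatorname{div}_v\big(s_t(u)\,\nu_\rho\big).$$
The remaining drift in (3) is $\sigma(\rho s_t(u)-v)=\sigma\nabla\log\nu_\rho$. It cancels the diffusion term in the Fokker–Planck equation, so $\nu_\rho$ solves that equation.

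The drift is globally Lipschitz, since $t\ge\gamma$ and $\mathcal M$ is compact. Also $v_{-\rho_0}\sim\nu_{-\rho_0}$ by construction. By uniqueness, $v_\rho\sim\nu_\rho$ for all $\rho$. The final DDS call draws from the conditional law of $x$ in (5), so the output has law $\Pi(\cdot\mid z)$. ∎

## Appendix B. Geometry of the two conditional laws

### B.1 Standard facts

Write $\mathsf T=\mathsf T_x$ and $\mathsf N=\mathsf N_x$ for the tangent and normal projections at $x$. Let $D$ be the Euclidean diameter of $\mathcal M$.

**Reach.** For $x,x'\in\mathcal M$ we have $|\mathsf N_x(x'-x)|\le|x'-x|^2/(2R)$ (Federer, 1959, Theorem 4.18). A pair at distance $D$ gives $D\ge2R$. Moreover $|\mathrm{II}(e,e')|\le|e||e'|/R$, and geodesic distance is at most $2|x-x'|$ when $|x-x'|\le R/2$ (Niyogi et al., 2008, Propositions 6.1 and 6.3).

**Curvature.** We use $\Delta_{\mathcal M}x=H$ and
$$\partial_e\nabla_{\mathcal M}f=(\nabla^2_{\mathcal M}f)e+\mathrm{II}(e,\nabla_{\mathcal M}f).\tag{6}$$
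The Gauss equation reads $\mathrm{Ric}(e,e)=\mathrm{II}(e,e)\cdot H-\sum_i|\mathrm{II}(e,e_i)|^2$. Since $\mathrm{II}(e,e)\cdot H=-e\cdot\partial_eH$, we obtain $\mathrm{Ric}\succeq-2\Lambda I$ and $|H|^2\le k\Lambda$.

For $f_z(x)=|x-z|^2/2$,
$$\nabla_{\mathcal M}f_z=\mathsf T(x-z),\qquad\nabla_{\mathcal M}^2f_z=I-A,\qquad\text{where }\ e'\cdot Ae=\mathrm{II}(e,e')\cdot(z-x).$$

**Brascamp–Lieb inequality** (Kolesnikov and Milman, 2017, Theorem 1.2; classical for $k=1$). Let $e^{-W}\mathrm{vol}$ be a probability measure on a compact, connected, oriented manifold with convex boundary. If $\mathrm{Ric}+\nabla^2W\succ0$, then
$$\operatorname{Var}F\le\mathbb E\big[\nabla F\cdot(\mathrm{Ric}+\nabla^2W)^{-1}\nabla F\big].$$

**The law of $z$ given $x$.** Its potential has Hessian between $(1-\beta)I$ and $(1+\beta)I$. The Bakry–Émery criterion (Bakry et al., 2014) bounds its Poincaré constant, and hence its covariance, by $1+2\beta\le2$. It also shows that centered 1-Lipschitz functions are sub-Gaussian with variance proxy $2$. The Cramér–Rao inequality bounds the covariance below by $(1-\beta)I$.

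The mean of this law is $x+\nabla\log q_1(x)$, and its covariance is $I+\nabla^2\log q_1(x)$. Put $\zeta=z-\mathbb E[z\mid x]$. Separating the mean and the fluctuation of $z-x$ gives
$$\|\mathbb E[A\mid x]\|_{\rm op}\le G/R\le\Gamma,\qquad\mathbb E[A^2\mid x]\preceq(G^2/R^2+2\Lambda)I\preceq3\Gamma I.\tag{7}$$

### B.2 Localizing the denoising posterior

**Lemma 2.** *There are a set $\mathcal Z\subset\mathbb R^d$, sets $\Omega_z\subset\mathcal M$ for $z\in\mathcal Z$, and $\epsilon>0$ with $\epsilon(D^3+C_{\mathsf P})\le\Gamma$, such that the following hold with $\mathcal G=\{(x,z):z\in\mathcal Z,\ x\in\Omega_z\}$.*

*(i) For $z\in\mathcal Z$, the set $\Omega_z$ is a smooth closed disc with convex boundary. On $\Omega_z$ we have $\|A\|_{\rm op}\le1/8$ and $|\nabla_{\mathcal M}f_z|\le R$. On all of $\mathcal M$ we have $|\nabla_{\mathcal M}f_z|^2\le4D^3$.*

*(ii) $\Pi(\mathcal G^c\mid x)\le\epsilon$ for every $x\in\mathcal M$, and $\Pi(\mathcal G^c\mid z)\le\epsilon$ for every $z\in\mathcal Z$.*

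*Proof.* For distinct $x,x'\in\mathcal M$, let
$$\kappa(x,x')=\frac{2\mathsf N_x(x'-x)}{|x'-x|^2}.$$
Let $\mathcal K$ be the set of these vectors, and define the seminorm $|h|_{\mathcal K}=\sup_{\kappa\in\mathcal K}|h\cdot\kappa|$. The reach bound gives $|h|_{\mathcal K}\le|h|/R$. Letting $x'\to x$ gives $\|A\|_{\rm op}\le|z-x|_{\mathcal K}$.

**Step 1: the noise is small in this seminorm.** To cover $\mathcal K$, temporarily measure lengths in units of $R$. Fix $\alpha\le1/2$ and put $\ell=\alpha/J$.

For a unit-speed geodesic and $0<s\le1$, Taylor's formula gives
$$s-s^2/2\le|\mathsf c(s)-\mathsf c(0)|\le s,\qquad\kappa(\mathsf c(0),\mathsf c(s))=\mathsf c''(0)+O(Js).$$
If $|x-x'|<\ell/2$, extend the minimizing geodesic from $x$ to $x'$ to length $\ell$. This shows that every element of $\mathcal K$ is within $O(\alpha)$ of some $\kappa(x,x')$ with $|x-x'|\ge\ell/2$.

Where $|x-x'|\ge\ell/4$, the derivative of $\kappa$ is $O(\ell^{-2})$. Pairs from a geodesic net of mesh $r=\alpha\ell^2/8$ therefore give an $O(\alpha)$-net of $\mathcal K$.

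By the definition of $m$, at most $1/m$ geodesic balls of radius $4/50$ cover $\mathcal M$. Sectional curvatures are at least $-2$, so Bishop–Gromov comparison covers each of these by $(C/r)^k$ balls of radius $r$. The net of $\mathcal K$ thus has log-cardinality at most $2\log(1/m)+6k\log(CJ/\alpha)$.

Return to the units with $\eta=1$. Dudley's entropy bound gives $\mathbb E[\,|\zeta|_{\mathcal K}\mid x]\lesssim\sqrt{k_{\rm eff}}/R$. Also $\mathbb E[\,|\mathsf T\zeta|\mid x]\le\sqrt{2k}$ and $|\mathbb E[z-x\mid x]|\le\Gamma R$. Put $a=1/50$. For small $c_0$, concentration shows that for every $x$,
$$|z-x|_{\mathcal K}\le a\quad\text{and}\quad|\mathsf T_x(z-x)|\le aR\tag{8}$$
hold with conditional probability at least $1-2e^{-cR^2}$.

**Step 2: a single convex well.** Expanding the square gives, for $x,x'\in\mathcal M$,
$$\Big|f_z(x')-f_z(x)-\tfrac12|x'-x|^2\Big|\le\tfrac12|z-x|_{\mathcal K}\,|x'-x|^2+|\mathsf T_x(z-x)|\,|x'-x|.\tag{9}$$
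Let $\mathcal Z$ be the set of $z$ for which $f_z$ has a minimizer $\hat x\in\mathcal M$ with $|z-\hat x|_{\mathcal K}\le4a$. For such $z$, define
$$\Omega_z=\{x\in\mathcal M:f_z(x)\le f_z(\hat x)+a^2R^2\}.$$
Inequality (9), based at $\hat x$, gives
$$0.46\,|x-\hat x|^2\le f_z(x)-f_z(\hat x)\le0.54\,|x-\hat x|^2.\tag{10}$$
Hence on $\Omega_z$ we have $|x-\hat x|\le2aR$ and $|z-x|_{\mathcal K}\le6a<1/8$.

By (9), every critical point of $f_z$ in $\Omega_z$ is a strict global minimizer, so it equals $\hat x$. Since $\nabla^2_{\mathcal M}f_z\succ0$ on $\Omega_z$, Morse theory shows that $\Omega_z$ is a disc, and its boundary is convex.

If $\|\nabla^2_{\mathcal M}f_z\|_{\rm op}\le L$ on a sublevel set, then $|\nabla_{\mathcal M}f_z|^2\le2L(f_z-\min f_z)$ there. Indeed, $|\nabla_{\mathcal M}f_z|^2-2Lf_z$ is nondecreasing along the descending gradient flow. Take $L=2$ on $\Omega_z$ and $L=2D$ on $\mathcal M$. Together with (10), this proves (i).

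**Step 3: the probabilities.** Suppose (8) holds, and let $\hat x$ minimize $f_z$. Then (9) gives $|\hat x-x|\le3aR$ and $f_z(x)-f_z(\hat x)\le a^2R^2$. Hence $(x,z)\in\mathcal G$.

For $z\in\mathcal Z$, compare the complement of $\Omega_z$ with $B(\hat x,aR)$. By (10),
$$\Pi(\mathcal G^c\mid z)\le m^{-1}e^{-0.46a^2R^2}.$$
So (ii) holds with $\epsilon=2m^{-1}e^{-cR^2}$.

By connectedness, there are at least $D/R$ disjoint balls of radius $aR$ centered on $\mathcal M$. Thus $D\le R/m$. Since $R^2\ge k_{\rm eff}/c_0$, we conclude that $\epsilon(D^3+C_{\mathsf P})\le R^{-2}\le\Gamma$ for small $c_0$. ∎

### B.3 A Poincaré inequality that is sharp on average

For $z\in\mathcal Z$, let $\bar F(z)$ be the mean of $F(\cdot,z)$ under $\Pi(\cdot\mid z)$ conditioned on $\Omega_z$. Set $\bar F=0$ off $\mathcal Z$.

**Lemma 3.** *If $F(x,z)$ is smooth in $x$, then*
$$\|(F-\bar F)\mathbf 1_{\mathcal G}\|^2\le2\|\mathbf 1_{\mathcal G}\nabla_{\mathcal M}F\|^2.\tag{11}$$
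*If $\phi$ is a smooth function of $x$ alone, then*
$$\|\bar\phi\|^2\le2\|\phi\|^2,\qquad\|(\phi-\bar\phi)\mathbf 1_{\mathcal G^c}\|^2\le6\epsilon\|\phi\|^2.\tag{12}$$
*If $\phi$ also has mean zero, then*
$$\mathcal E(\phi)\le(1+C\Gamma)\|\nabla_{\mathcal M}\phi\|^2.\tag{13}$$

*Proof.* Put $\tilde A=A+2\Gamma I$. The tensor $\mathrm{Ric}+\nabla^2_{\mathcal M}(V+f_z)$ dominates $I-\tilde A$, and $\|\tilde A\|_{\rm op}\le1/2$ on $\mathcal G$. Brascamp–Lieb on $\Omega_z$ gives
$$\|(F-\bar F)\mathbf 1_{\mathcal G}\|^2\le\mathbb E\big[\mathbf 1_{\mathcal G}\,\nabla_{\mathcal M}F\cdot(I-\tilde A)^{-1}\nabla_{\mathcal M}F\big].$$
This implies (11). Jensen's inequality and Lemma 2(ii) give (12).

On $\mathcal G$ we have $(I-\tilde A)^{-1}\preceq I+\tilde A+2\tilde A^2$. The right side is positive definite everywhere, so after this substitution we may drop the indicator. For $F=\phi$, average over $z$ given $x$ and use (7) to get
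$$\|(\phi-\bar\phi)\mathbf 1_{\mathcal G}\|^2\le(1+C\Gamma)\|\nabla_{\mathcal M}\phi\|^2.$$
Finally, $\mathcal E(\phi)=\|\phi-Q\phi\|^2\le\|\phi-\bar\phi\|^2$. The part off $\mathcal G$ is at most $6\epsilon C_{\mathsf P}\|\nabla_{\mathcal M}\phi\|^2\le6\Gamma\|\nabla_{\mathcal M}\phi\|^2$. ∎

## Appendix C. Proof of main theorems

### C.1 Proof of Theorem 1

Write $\pi_1=e^{-W}\mathrm{vol}_{\mathcal M}$. Since $\nabla^2\log q_1\succeq-\beta I$, we have $\nabla^2_{\mathcal M}W\preceq(2\beta+G/R)I$. Thus
$$\mathbb E|\nabla_{\mathcal M}W-H|^2=\mathbb E\,\Delta_{\mathcal M}W+\mathbb E|H|^2\le2k\Gamma .$$
The squared tangential gradients of the coordinate functions sum to $k$. Integration by parts and the Poincaré inequality therefore give
$$k=\mathbb E\big[(x-\mathbb Ex)\cdot(\nabla_{\mathcal M}W-H)\big]\le\sqrt{kC_{\mathsf P}}\sqrt{2k\Gamma}.$$
Hence $\Gamma C_{\mathsf P}\ge1/2$. The bound $\delta\le(1+C\Gamma)/C_{\mathsf P}$ follows from (13).

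For the other direction, let $\psi(z)$ be bounded with mean zero. The function $\phi=P\psi$ extends smoothly to $\mathbb R^d$ by its defining integral, and
$$g:=\nabla\phi=\mathbb E[(\psi-\phi)\zeta\mid x],\qquad\nabla^2\phi=\mathbb E[(\psi-\phi)\zeta\zeta^\top\mid x].\tag{14}$$
Let $\omega=\psi-\phi-g\cdot\zeta$. Then
$$\mathbb E[\omega^2\mid x]=\operatorname{Var}(\psi\mid x)-2|g|^2+g^\top\operatorname{Cov}(z\mid x)\,g,$$
and so
$$\|\omega\|^2+(1-2\beta)\|g\|^2\le\mathcal E(\psi).\tag{15}$$
Using $1\le2\Gamma C_{\mathsf P}$, we obtain
$$\|\psi\|^2=\|\phi\|^2+\mathcal E(\psi)\le C_{\mathsf P}\|g\|^2+\mathcal E(\psi)\le(1+C\Gamma)\,C_{\mathsf P}\,\mathcal E(\psi).$$
Bounded functions are dense, which gives the lower bound on $\delta$. ∎

### C.2 Proof of Theorem 2

Let $U_{\sf L}$ and $U_{\sf D}$ be the Markov operators of R-PCS and R-DDS on $L^2(\Pi)$. They are contractions, with $U_{\sf L}P=PU_{\sf L}=P$ and $U_{\sf D}Q=QU_{\sf D}=Q$. The next lemma, proved in Appendix C.3, says that both nearly negate the conditional fluctuations of slowly varying functions.

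**Lemma 4 (Reversal of slow modes).** *Define $\mathcal B(f)=\|Sf\|^2+\Gamma\,\mathcal E(f)$. For every mean-zero $\psi(z)\in L^2(\Pi)$,*
$$\|(I+U_{\sf L})(I-P)\psi\|^2+\|(I+U_{\sf D})(I-Q)P\psi\|^2\lesssim\mathcal B(\psi).$$

Let $S^+$ be the function $s\mapsto s^{-1}\mathbf 1_{s\ge\delta}$ applied to $S$. It commutes with $P$ and $Q$, and it inverts $S$ on both their ranges. Theorem 1 gives $\delta\lesssim\Gamma=\gamma^2$.

Assume $\chi_0^2<\infty$, and consider one half-step. Let $P_1\in\{P,Q\}$ be the conditional expectation given the frozen variable, $P_2$ the other projection, and $U$ the reflection used. Let $f$ and $f'$ be the density relative to $\Pi$, minus one, before and after the half-step. With $h=P_1f$ and $r=f-h$,
$$f'=h+r',\qquad r'=(1-\gamma)U^*r,\qquad\|f\|^2-\|f'\|^2\ge\gamma\|r\|^2.\tag{16}$$

Define the self-adjoint operator $M=(P_1-P_2)S^+$. It satisfies $M^2\preceq\delta^{-1}I$, and it changes sign from one half-step to the next. Expanding $S$ gives
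$$SP_1=P_1-P_1P_2P_1,\qquad S(I-P_1)=(I-P_1)P_2(I-P_1).$$
Hence $\langle h,Mh\rangle=\|h\|^2$. Likewise $\langle r,Mr\rangle\ge-\|r\|^2$, and the same holds for $r'$. With $\psi=S^+h$ and $F=(I-P_1)P_2\psi$, this yields
$$\langle f,Mf\rangle+\langle f',Mf'\rangle\ge2\|h\|^2-2\|r\|^2-2\langle r+r',F\rangle.\tag{17}$$

We have $\|F\|^2\le\mathcal E(\psi)\le\|h\|^2/\delta$ and $\mathcal B(\psi)\lesssim\gamma^2\|h\|^2/\delta$. Apply Lemma 4 to $Q\psi$. This function equals $\psi$ if $P_1=Q$, and it satisfies $\mathcal B(Q\psi)\le\mathcal B(\psi)$ in either case. We get $\|(I+U)F\|^2\lesssim\mathcal B(\psi)$. Since $r+r'=\gamma r+(1-\gamma)(I+U^*)r$,
$$|\langle r+r',F\rangle|\lesssim\gamma\,\delta^{-1/2}\|r\|\|h\|.$$
By Young's inequality, (17) becomes
$$\langle f,Mf\rangle+\langle f',Mf'\rangle\ge\|f\|^2-C_1\frac{\gamma^2}{\delta}\|r\|^2\tag{18}$$
for any sufficiently large universal $C_1$.

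Put $\theta=\delta/(C_1\gamma)$ and $\Psi=\|f\|^2+\theta\langle f,Mf\rangle$. At the next half-step, this functional equals $\Psi'=\|f'\|^2-\theta\langle f',Mf'\rangle$. Equations (16) and (18) give $\Psi-\Psi'\ge\theta\|f\|^2$.

For large $C_1$ we have $\theta/\sqrt\delta\le1/3$, so $\frac23\|f\|^2\le\Psi\le\frac43\|f\|^2$. Therefore $\Psi'\le(1-3\theta/4)\Psi$, and
$$\chi_N^2\le2e^{-3\theta N/2}\chi_0^2 .$$
In the original units, $\theta\asymp\eta/(C_{\mathsf P}\sqrt\Gamma)$. ∎

### C.3 Proof of Lemma 4

By density, assume that $\psi$ is bounded. Keep $\phi,g,\omega$ from Appendix C.1, and abbreviate $\mathcal E=\mathcal E(\psi)$ and $\mathcal B=\mathcal B(\psi)$. Then
$$\Gamma\mathcal E\le\mathcal B\le2\mathcal E,\qquad\|g\|^2\le2\mathcal E,\qquad\epsilon\|\phi\|^2\le2\Gamma\mathcal E.$$

**Step 1: a discrete Bochner inequality.** Since $S$ commutes with $P$,
$$\mathcal E(\phi)=\langle\psi,S(I-S)\psi\rangle=\mathcal E-\|S\psi\|^2.$$
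By (13), $\|\mathsf Tg\|^2\ge\mathcal E-C\mathcal B$. Substituting into (15) gives
$$\|\omega\|^2+\|\mathsf Ng\|^2\lesssim\mathcal B.\tag{19}$$

Next we bound the Hessian. Fix $x$ and a symmetric matrix $K$ of Frobenius norm one. By (14),
$$\operatorname{tr}(K\nabla^2\phi)=\operatorname{Cov}(\omega+g\cdot\zeta,\ \zeta^\top K\zeta\mid x).$$
Integration by parts in $z$ gives
$$\operatorname{Cov}\big(g\cdot(z-x-\nabla\mathcal L(z)),\ \zeta^\top K\zeta\mid x\big)=2\,\mathbb E[g^\top K\zeta\mid x]=0.$$
We may therefore replace $g\cdot\zeta$ by $g\cdot\nabla\mathcal L(z)$ in the first covariance. The conditional Poincaré inequality gives
$$\operatorname{Var}(\zeta^\top K\zeta\mid x)\le16,\qquad\operatorname{Var}(g\cdot\nabla\mathcal L\mid x)\le2\beta^2|g|^2.\tag{20}$$
Apply Cauchy–Schwarz, optimize over $K$, and average over $x$. The result is
$$\|\nabla^2\phi\|^2\lesssim\|\omega\|^2+\beta^2\|g\|^2\lesssim\mathcal B.\tag{21}$$

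**Step 2: the likelihood reflection.** Duhamel's formula for (4) gives
$$z_0+z_\pi-2x=\int_0^\pi\sin s\,\nabla\mathcal L(z_s)\,\mathrm ds .$$
Each $(x,z_s)$ has law $\Pi$. Take the inner product with $g$, center given $x$, and use (20). This gives $\|(I+U_{\sf L})(g\cdot\zeta)\|\le2\sqrt2\,\beta\|g\|$. Since $(I-P)\psi=\omega+g\cdot\zeta$, the first half of the lemma follows from (19).

**Step 3: an affine approximation with nearly tangent slope.** Let $b(z)=\bar g(z)$. Apply (11) and (12) to each coordinate of $g$. With (19) and (21), this gives
$$\|b\|^2\lesssim\mathcal E,\qquad\|g-b\|^2\lesssim\mathcal B,\qquad\|\mathsf N_xb\|^2\lesssim\mathcal B.\tag{22}$$

For a random variable $X$, define the seminorm $\operatorname{sd}(X)=\|X-\mathbb E[X\mid z]\|$. It depends only on the joint law of $(X,z)$. It does not increase under conditional expectation with respect to a $\sigma$-field containing $z$.

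The function $F=\phi-b\cdot x$ has $\nabla_{\mathcal M}F=\mathsf T(g-b)$, so (11) controls $F-\bar F$ on $\mathcal G$. Off $\mathcal G$, we use $|F-\bar F|\le|\phi-\bar\phi|+D|b|$, together with the fact that $b=0$ off $\mathcal Z$. Thus
$$\operatorname{sd}(\phi-b\cdot x)^2\lesssim\|g-b\|^2+\epsilon\|\phi\|^2+\epsilon D^2\|b\|^2\lesssim\mathcal B.\tag{23}$$
As $\operatorname{sd}(\phi)^2=\mathcal E(\phi)\le\mathcal E$, we also get $\operatorname{sd}(b\cdot x)^2\lesssim\mathcal E$. Lemma 1 then gives $\operatorname{sd}(b\cdot v_\rho)^2\lesssim\mathcal E$ for every $\rho$.

**Step 4: the score fluctuates little in the direction $b$.** We claim that, with $t=1-\rho^2$,
$$\operatorname{sd}\big(b\cdot s_t(u_\rho)\big)\lesssim\sqrt{\mathcal B/t}.\tag{24}$$
By Lemma 1, we may compute with
$$v=\rho(x-z)+\sqrt t\,w,\qquad u=z+\rho v=x+t(z-x)+\rho\sqrt t\,w,$$
where $w$ is independent of $(x,z)$.

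By (5), given $(z,v)$, the point $x$ has density proportional to $e^{-V(x)-|x-u|^2/(2t)}$ on $\mathcal M$. Tweedie's formula says that $s_t(u)$ is the conditional mean of $(x-u)/t$. Integration by parts on $\mathcal M$ shows that $\mathsf T(x-u)/t+\nabla_{\mathcal M}V$ has the same conditional mean as $\Delta_{\mathcal M}x=H$. Therefore
$$b\cdot s_t(u)=-\mathbb E\Big[Y+\frac\rho{\sqrt t}\,w\cdot\mathsf N_xb\ \Big|\ z,v\Big],\qquad Y=b\cdot\big(\nabla_{\mathcal M}V-H+\mathsf N_x(z-x)\big).$$
By (22), the term containing $w$ has norm $O(\sqrt{\mathcal B/t})$. It remains to prove $\operatorname{sd}(Y)^2\lesssim\mathcal B$.

We have $\mathsf N_x(z-x)=z-x+\nabla_{\mathcal M}f_z$. For a unit tangent vector $e$, equation (6) gives
$$|\partial_e(\nabla_{\mathcal M}V-H)|\le\Gamma,\qquad\partial_e\big[\mathsf N_x(z-x)\big]=-Ae+\mathrm{II}(e,\nabla_{\mathcal M}f_z).$$
On $\mathcal G$, Lemma 2(i) now yields
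$$|\nabla_{\mathcal M}Y|\le\Gamma|b|+|A\mathsf Tg|+|g-b|+|\mathsf Nb|.$$
Since $g$ depends only on $x$, (7) gives $\|A\mathsf Tg\|^2\le3\Gamma\|g\|^2$. By (11) and (22), $\|(Y-\bar Y)\mathbf 1_{\mathcal G}\|^2\lesssim\mathcal B$.

For $z\notin\mathcal Z$ we have $Y=0$. For $z\in\mathcal Z$, the oscillation of $Y$ over $\mathcal M$ is $O(D^{3/2}|b|)$, by Lemma 2(i) and the bounds $G,|H|\le R$. Hence
$$\|(Y-\bar Y)\mathbf 1_{\mathcal G^c}\|^2\lesssim\epsilon D^3\|b\|^2\lesssim\mathcal B.$$
This proves (24).

**Step 5: the denoising reflection.** Let $x'=\mathsf{R\text{-}DDS}(x,z)$. Integrate (3), and apply Tweedie's formula to the final DDS call. The Gaussian increments have conditional mean zero, so
$$x+\mathbb E[x'\mid x,z]=(2-\gamma)z+\gamma x+\mathbb E\Big[\gamma s_\gamma(u_{\rho_0})+\rho_0\!\int_{-\rho_0}^{\rho_0}\!\big((1+\sigma\rho)s_{1-\rho^2}(u_\rho)-\sigma v_\rho\big)\mathrm d\rho\ \Big|\ x,z\Big].$$
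Take the inner product with $b$ and apply $\operatorname{sd}$. The left side becomes $\|(I+U_{\sf D})(I-Q)(b\cdot x)\|$, and the term $(2-\gamma)z$ drops out. Steps 3 and 4 bound the remaining terms by a constant times
$$(\gamma+\sigma)\sqrt{\mathcal E}+\sqrt{\gamma\mathcal B}+\sqrt{\mathcal B}\int_{-1}^1\frac{\mathrm d\rho}{\sqrt{1-\rho^2}}\ \lesssim\ \sqrt{\mathcal B}.$$
By (23), replacing $b\cdot x$ with $\phi=P\psi$ costs another $O(\sqrt{\mathcal B})$. ∎

### C.4 Proof of Theorem 3

We return to the original units. Start the scheme from $\Pi$, and let $N=t_{\rm rel}$. For a bounded mean-zero $\phi(x)$, apply the definition of $t_{\rm rel}$ to the initial law $(1+\alpha\phi)\Pi$ with small $\alpha>0$. This gives $\|\mathbb E[\phi(x_0)\mid x_N,z_N]\|\le\|\phi\|/2$. Hence
$$\mathbb E[\phi(x_0)\phi(x_N)]\le\tfrac12\|\phi\|^2,\qquad\|\phi(x_N)-\phi(x_0)\|\ge\|\phi\|.\tag{25}$$

*Proof of (i).* For DPnP, the correlation in (25) is $\langle\phi,(I-S)^N\phi\rangle\ge\|\phi\|^2-N\mathcal E(\phi)$. Thus $N\ge1/(2\delta)$.

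For any alternating scheme, both $(x_n,z_{n+1})$ and $(x_{n+1},z_{n+1})$ have law $\Pi$. Comparing $\phi(x_n)$ and $\phi(x_{n+1})$ with $(Q\phi)(z_{n+1})$ gives
$$\|\phi(x_{n+1})-\phi(x_n)\|\le2\sqrt{\mathcal E(\phi)}.$$
Thus $N\ge1/(2\sqrt\delta)$. Theorem 1 now gives both claims.

*Proof of (ii).* Take $\mathcal L=0$ and the unit circle $x=(\cos\vartheta,\sin\vartheta)$ in $\mathbb R^2$. For $\lambda\ge1$, let the prior have density $e^{-\lambda\cos2\vartheta}/Z$. We may take $\Gamma=1+6\lambda$, and $2\pi\le Z\lesssim e^\lambda/\sqrt\lambda$. The bound $\operatorname{Var}F\le(\int|F'|\,\mathrm d\vartheta)^2$ and Cauchy–Schwarz give $C_{\mathsf P}\le Z^2$.

Let $\phi$ be the sign of the second coordinate. Condition (1) implies $\eta^2\le1/(8\lambda)$, so
$$\Pi\big(\phi(x)\ne\phi(z)\big)\le\frac{e^{-\lambda}}Z\int_0^{2\pi}\exp\Big(2\lambda\sin^2\vartheta-\frac{\sin^2\vartheta}{2\eta^2}\Big)\mathrm d\vartheta\lesssim\frac{\eta\,e^{-\lambda}}Z .$$
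In each iteration, $\phi(x_n)$ changes with at most twice this probability. By (25), $\phi(x_N)\ne\phi(x_0)$ with probability at least $1/4$. Therefore
$$N\gtrsim\frac{Ze^\lambda}\eta\gtrsim\frac{Z^2\sqrt\lambda}\eta\gtrsim\frac{C_{\mathsf P}\sqrt\Gamma}\eta .$$
Comparing the first of these bounds with Theorem 2 shows that $C_{\mathsf P}\sqrt\Gamma\gtrsim e^\lambda$. Hence $\Gamma C_{\mathsf P}\to\infty$ as $\lambda\to\infty$. ∎

### C.5 Proof of Theorem 4

By Theorem 2, the exact chain is within $O(\varepsilon_{\sf acc}\sqrt{\chi^2_0})$ of $\Pi$ in total variation after $N$ iterations.

Consider an intermediate chain that uses $\hat s$ in (3) and is otherwise exact. The two drifts differ by at most $2\eta|\hat s-s|$, and the diffusion coefficient is $\sqrt{2\gamma}$. By Girsanov's theorem and the chain rule, the relative entropy of the exact path law with respect to the intermediate one is at most
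$$N\eta^2\varepsilon^2_{\sf score}/\gamma\ \lesssim\ C_{\mathsf P}\,\varepsilon_{\sf score}^2\log(1/\varepsilon_{\sf acc}).$$
Pinsker's inequality gives the second term of the theorem.

Finally, couple the intermediate chain with the implemented one, call by call. Each iteration contains one likelihood-side call and one DDS call. The two chains therefore differ with probability at most $N(\varepsilon_{\sf DDS}+\varepsilon_{\sf PCS})$. The triangle inequality completes the proof. ∎
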